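# Sign-penalized robust estimators in sparse logistic regression: optimal rates in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse logistic models are often fitted to data that contain mislabelled responses and bad leverage points. Robust penalized estimators address both problems, but they minimize non-convex functions. We ask how accurate a robust estimator can be if it must also be computable, with no bound on the size of the regression vector. With $n$ observations, $k$ active covariates and $m$ arbitrary outliers, the minimax mean squared error of the fitted probabilities is $(k+m)/n$, up to logarithms. We show that, in high dimension and up to factors $n^{o(1)}$, the best rate attainable in polynomial time is $\{k+m+(km)^{2/3}\}/n$. The upper bound is reached by coordinate descent on a weighted bounded loss with the Sign penalty of Bianco, Boente and Chebi, without knowledge of $k$, $m$ or the signal strength. It follows from an error bound for the sparse stationary points of that objective. The lower bound holds under the bipartite planted clique conjecture and, with Gaussian covariates, unconditionally for statistical query algorithms. When only the responses are contaminated, the same estimator attains the minimax rate.

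## 1 Introduction

In many classification problems the covariates outnumber the observations and only a few of them affect the response. The usual remedy is a penalty that sets most coefficients to zero. Logistic regression raises a second difficulty, since a handful of atypical observations can dominate the likelihood. Bianco and Yohai (1996) dealt with it by bounding the deviance, and Croux and Haesbroeck (2003) added weights that control leverage. Sparse robust proposals include those of Chi and Scott (2014), Kurnaz *et al.* (2018) and Valdora and Agostinelli (2023).

Bianco, Boente and Chebi (2019) combined a bounded loss, leverage weights and a bounded penalty. They proposed the Sign penalty $\lambda\|\beta\|_1/\|\beta\|_2$, which acts only on the direction of $\beta$ and has relatives in compressed sensing (Boufounos and Baraniuk, 2008; Rahimi *et al.*, 2019). Their aim was a procedure that is sparse, robust and computationally feasible. Their theory, however, concerns a global minimizer, in fixed dimension and without outliers. Robustness and the performance of coordinate descent are examined numerically. Bianco *et al.* (2022) later allowed the dimension to grow.

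Several parts of the problem have been studied separately. Mei *et al.* (2018) control the stationary points of the $\ell_1$-penalized least squares criterion for clean data, in a ball of fixed radius. Diakonikolas *et al.* (2020) show that stationary points of a smoothed misclassification risk resist label noise, in a non-sparse setting. For standard Gaussian covariates, iterative hard thresholding estimates a sparse direction at a nearly optimal rate for every signal strength (Matsumoto and Mazumdar, 2025), and it tolerates label flips in the noiseless model (Matsumoto and Mazumdar, 2024).

When the covariates are also contaminated, the polynomial-time methods of Balakrishnan *et al.* (2017) use a sample size of order at least $k^2$. For noiseless sparse halfspaces with isotropic log-concave covariates and malicious noise, the guarantee of Shen and Zhang (2021) corresponds to an error of order $(k^2+m)/n$, up to logarithms. Computational obstacles to robust sparse mean estimation were found by Diakonikolas *et al.* (2017) and Brennan and Bresler (2020). To our knowledge, the best error attainable in polynomial time for robust sparse logistic regression has not been determined.

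In this paper we show that, uniformly over all $k$-sparse regression vectors, this error is
$$\frac{k+m+(km)^{2/3}}{n}.\tag{1}$$
The upper bound holds up to logarithms, for covariates with unknown distribution. It uses the ingredients of Bianco *et al.* (2019), with weights that are updated during the descent. The matching lower bounds hold up to factors $n^{o(1)}$ when $p$ is polynomially larger than $k^2$. One is conditional on a planted clique conjecture, and the other concerns statistical query algorithms.

The last term in (1) is absent from the minimax rate, and it dominates when $\sqrt k\ll m\ll k^2$. With $k$ outliers, computability costs a factor $k^{1/3}$, even if $n$ is an arbitrarily large power of $k$. The reason is that only about $n/\|\beta_0\|_2$ observations lie near the decision boundary, and all the outliers can be placed among them. A strong signal thus turns a large sample into a small one.

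Section 2 describes the model and Section 3 defines the estimator. Section 4 contains the upper bounds and Section 5 the lower bounds. Section 6 discusses the scope of the results. All proofs are in the Appendix.

## 2 Preliminaries: bounded losses and contaminated samples

Let $(y_i^\circ,x_i^\circ)$, $1\le i\le n$, be independent copies of $(y,x)\in\{0,1\}\times\mathbb R^p$, where
$$\mathbb P(y=1\mid x)=F(x^\top\beta_0),\qquad F(t)=1/(1+e^{-t}).$$
The vector $\beta_0$ has at most $k\ge1$ non-null coordinates, and its norm $B=\|\beta_0\|_2$ is arbitrary. We take $n,p\ge2$ and write $\ell=\log(np)$.

The observed sample $(y_i,x_i)$ is obtained by replacing at most $m=\varepsilon n$ observations with arbitrary points. The replacement may depend on the whole clean sample. We speak of *mislabelling* when $x_i=x_i^\circ$ for all $i$. Accuracy is measured by the mean squared error of the probabilities,
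$$\mathrm{PMSE}(\beta)=\mathbb E\{F(x^\top\beta)-F(x^\top\beta_0)\}^2 .$$

The losses $\phi$ of Bianco and Yohai (1996) satisfy
$$\partial\phi(y,t)/\partial t=-\{y-F(t)\}\,\nu(t)$$
for a function $\nu$ that vanishes at infinity. Given weights $w\in[0,1]^n$, put
$$L_w(\beta)=\frac1n\sum_{i=1}^nw_i\,\phi(y_i,x_i^\top\beta),$$
and write $L_{\mathbf 1}$ when all the weights equal one. Running times are counted in operations on real numbers.

## 3 Robust penalized estimators

For $\beta\in\mathbb R^p$, define
$$r=\max(1,\|\beta\|_2),\qquad J(\beta)=\|\beta\|_1/r,\qquad u=(\beta/r)\,\mathbf 1_{\{\|\beta\|_2>1\}} .$$
Thus $J$ is the Sign penalty outside the unit ball and the LASSO penalty inside it, which removes the discontinuity at the origin. For $R\ge1$ and $\lambda>0$, consider
$$M_{w,\lambda}(\beta)=L_w(\beta)+\lambda J(\beta)+(\|\beta\|_2-R)_+^2 .\tag{2}$$
The last term prevents the fit from escaping to infinity.

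Only observations near the current decision boundary affect the gradient appreciably. We therefore measure leverage through the local scatter matrix
$$S_w(\beta)=\frac rn\sum_{i=1}^nw_i\,\nu(x_i^\top\beta)\,x_ix_i^\top .$$

### 3.1 Algorithm

The constants $K_1,K_2,K_3$ and $c_0$ are specified in the Appendix. They depend only on the loss and on the constant in assumption **H1** below. Let $\eta=n^{-4}$ and $\gamma_R=\ell\sqrt{R/n}$, and let $\|Z\|_1$ be the sum of the absolute entries of a matrix $Z$.

Given $R$ and an initial penalty $\mu$, start from $\beta=0$ and $w_i=\mathbf 1\{\|x_i\|_\infty^2\le K_1\ell\}$. Then iterate the following steps.

**Step 1.** Maximize $\mathrm{tr}\{S_w(\beta)Z\}$, up to an additive error $K_2$, over positive semidefinite $Z$ with $\mathrm{tr}Z+\gamma_R\|Z\|_1\le1$. If the value found exceeds $2K_2$, set
$$t_i=\nu(x_i^\top\beta)\,x_i^\top Zx_i,\qquad w_i\leftarrow w_i\Big(1-t_i\big/\max_{j:\,w_j>0}t_j\Big),$$
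and repeat this step.

**Step 2.** Set $\lambda=\mu/\{1+\mu J(\beta)/c_0\}$.

**Step 3.** Look for a coordinate move $\beta\pm\eta e_j$ that lowers $M_{w,\lambda}$ by at least $\eta^2$, trying first the coordinates with $\beta_j\ne0$. If one is found, make it and return to Step 1. Otherwise, output $\beta$.

Step 1 is a soft version of the filter of Diakonikolas *et al.* (2019). It uses the semidefinite relaxation of d'Aspremont *et al.* (2007), as do Balakrishnan *et al.* (2017). Removing outliers near the current boundary is an idea of Awasthi *et al.* (2017), which Shen and Zhang (2021) adapted to sparse halfspaces.

### 3.2 Selection of the penalty parameter

Run the algorithm for all $R\in[1,n/\ell]$ and $\mu\in[n^{-1/2},1]$ that are integer powers of two. Among the outputs and the null vector, let $\widehat\beta$ minimize
$$\frac1n\sum_{i=1}^n\{y_i-F(x_i^\top\beta)\}^2+K_3\frac{\|\beta\|_0\,\ell}{n}.\tag{3}$$
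The procedure does not use $k$, $m$ or $B$.

## 4 Stationary points and order of convergence

### 4.1 Assumptions

**R1** The loss takes values in $[0,1]$. The function $\nu$ is positive and Lipschitz, and $(1+|t|)^4\nu(t)$ is bounded.

**H1** There is $A\ge1$ such that, for all orthonormal $v_1,v_2$, the vector $(v_1^\top x,v_2^\top x)$ has a density $f$ with
$$A^{-1}\mathbf 1\{\|z\|_2\le A^{-1}\}\le f(z)\le A\exp(-\|z\|_2^2/A).$$

From now on, $c$ and $C$ denote positive constants that depend only on $\phi$ and $A$.

**Remark 4.1.** After an affine rescaling, **R1** holds for the least squares loss, the density power divergence losses and the loss of Croux and Haesbroeck (2003). Assumption **H1** resembles the one in Diakonikolas *et al.* (2020). It holds for $N_p(0,\Sigma)$ when the eigenvalues of $\Sigma$ are bounded away from zero and infinity. It requires neither symmetry nor a known covariance matrix.

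### 4.2 Stationary points

We call $\beta$ *stationary* if every coordinate of
$$r\nabla L_w(\beta)+\lambda\{\xi-J(\beta)u\}+\alpha\beta\tag{4}$$
is at most $n^{-2}$ in absolute value, for some subgradient $\xi$ of $\|\cdot\|_1$ at $\beta$ and some $\alpha\ge0$ that vanishes when $\|\beta\|_2<R$. Local minimizers of (2) are stationary. We call $\beta$ *stationary on its support* if the bound holds at the coordinates with $\beta_j\neq0$. Let $s_R=n/(R\ell)$.

**Theorem 4.1.** *Assume **R1** and **H1**. There are constants $c_0\le1$ and $C_0\ge2$ and an event $\mathcal E$, determined by the clean sample and with $\mathbb P(\mathcal E)\ge1-(np)^{-1}$, on which the following holds for every contamination. Let $R\ge1$, $\gamma\ge0$, $\lambda$ and $w$ satisfy*
$$\lambda^2\ge C_0R\Big(\frac\ell n+\varepsilon\gamma\Big),\qquad k\lambda^2+R\varepsilon\le c_0,\qquad\sum_i(1-w_i)\le2m.\tag{5}$$
*Let $\beta$ satisfy*
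$$\|\beta\|_2\le2R,\qquad\|\beta\|_0\le s_R,\qquad\lambda J(\beta)\le c_0,\qquad L_w(\beta)\le L_{\mathbf 1}(0),\tag{6}$$
$$g^\top S_w(\beta)g\le3K_2\big(\|g\|_2^2+\gamma\|g\|_1^2\big)\quad\text{whenever }\|g\|_0\le2s_R.\tag{7}$$

*(a) If $\beta$ is stationary on its support, then $\|\beta\|_0\le s_R/2$.*

*(b) If $\beta$ is stationary and $B\le R$, then*
$$\mathrm{PMSE}(\beta)\le C\Big(\frac{k\lambda^2}{1+B}+\varepsilon\Big),\qquad\|\beta\|_0\le C\Big(k+\frac m\ell\Big).$$

*(c) If $\beta$ is stationary and $B>R$, then $\mathrm{PMSE}(\beta)\le C/R$.*

*Under mislabelling, (7) holds automatically with $\gamma=0$.*

**Remark 4.2.** Condition (6) does not ask $\beta$ to be close to $\beta_0$. Part (a) leaves a gap in the possible model sizes, and this gap keeps coordinate descent sparse.

The theorem also covers local minimizers, with norm larger than one, of the original Sign objective. Consider mislabelled data with $w_i\equiv1$, $R=1+B$ and $\lambda^2=C_0R\ell/n$. All such minimizers that satisfy (6) have error $O\{(k\ell+m)/n\}$. This remains true for $B$ as large as a constant times $n/(k\ell+m)$.

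**Remark 4.3.** When $B$ is large, the curvature of the risk is of order $B^{-3}$ along $\beta_0$ and $B^{-1}$ in the other directions. A small radial force therefore produces a large bias. Scale invariance gives $\{\xi-J(\beta)u\}^\top u=0$, so the Sign penalty exerts no radial force. This is why the constants do not depend on $B$.

### 4.3 Rate of convergence

**Theorem 4.2.** *Assume **R1** and **H1**. The estimator $\widehat\beta$ is computed in time polynomial in $n$ and $p$. On the event $\mathcal E$, for every contamination with at most $m$ outliers,*
$$\mathrm{PMSE}(\widehat\beta)\le\frac Cn\left[k\ell+m+\min\left\{(km\ell)^{2/3},\;km\ell\sqrt{\frac{1+B}{n}}\right\}\right].\tag{8}$$
*Under mislabelling, $\mathrm{PMSE}(\widehat\beta)\le C(k\ell+m)/n$.*

**Remark 4.4.** These bounds also control the coefficients. Suppose $B>1$ and $B\cdot\mathrm{PMSE}(\widehat\beta)\le c$. By Lemma A.1(b), $\|\widehat\beta-\beta_0\|_2/B\le C\{B\cdot\mathrm{PMSE}(\widehat\beta)\}^{1/2}$, and the angle between $\widehat\beta$ and $\beta_0$ is at most $C\{\mathrm{PMSE}(\widehat\beta)/B\}^{1/2}$.

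Letting $B\to\infty$ covers noiseless labels, for which the misclassification rate is at most $4\,\mathrm{PMSE}$. For Gaussian covariates, (8) then improves the order $(k^2+m)/n$ whenever $m$ is polynomially smaller than $k^2$.

## 5 Optimality results

### 5.1 The minimax rate

The following benchmark is obtained by standard arguments.

**Theorem 5.1.** *(a) Let $x\sim N_p(0,I)$ and $p\ge8k$. For every estimator, there are a $k$-sparse $\beta_0$ and a mislabelling scheme under which*
$$\mathrm{PMSE}\ge c\min\Big\{1,\frac{k\log(p/k)+m}{n}\Big\}$$
*with probability at least $c$.*

*(b) Under **H1**, the minimizer of (3) over $\mathcal G=\{\beta\in\eta\mathbb Z^p:\|\beta\|_2\le2n\}$ satisfies $\mathrm{PMSE}\le C(k\ell+m)/n$ on $\mathcal E$, for every contamination.*

In particular, $\widehat\beta$ is minimax under mislabelling, up to a constant, whenever $\log(p/k)\asymp\ell$. Under arbitrary contamination, exhaustive search avoids the last term in (8).

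### 5.2 Computational lower bounds

Fix $\delta\in(0,1)$, which may be arbitrarily small, and let $n\to\infty$ with
$$k\ge n^\delta,\qquad k^{2+\delta}\le p\le n^{1/\delta}.\tag{9}$$

In the bipartite planted clique problem, one observes an $N\times N'$ matrix of independent Bernoulli$(1/2)$ entries. Under the alternative, a uniformly chosen $a\times a'$ submatrix has been set to one. The *bipartite planted clique conjecture* (see Brennan and Bresler, 2020) concerns polynomially related $N$ and $N'$, with $a=o(\sqrt N)$ and $a'=o(\sqrt{N'})$. We need only its weak form: no randomized polynomial-time test has both error probabilities tending to zero.

**Theorem 5.2.** *Assume (9). Let $b\ge1$ be such that $\Delta=\varepsilon k\sqrt{b/n}$ satisfies $(k+m)/n\le\Delta\le1/b$. Suppose that a polynomial-time estimator has $\mathrm{PMSE}\le n^{-\delta}\Delta$ with probability tending to one, uniformly over the designs satisfying **H1** with $A=20$, the $k$-sparse vectors with $\|\beta_0\|_2\le2b$ and the contaminations with $m$ outliers. Then the bipartite planted clique conjecture is false.*

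**Remark 5.1.** Suppose $\sqrt k\ll m\ll k^2$ and $(km)^{2/3}\le n$. The choice $b=n(km)^{-2/3}$ gives $\Delta=(km)^{2/3}/n$. Together with Theorem 5.1(a), this shows that, under the conjecture, the rate (1) cannot be improved by any power of $n$. Smaller values of $b$ show that the dependence on $B$ in (8) is also sharp whenever the last term dominates.

The design used in this reduction is not exactly Gaussian. The next result shows that the same barrier appears with Gaussian covariates. A *statistical query algorithm* with sample size $n$ (Feldman *et al.*, 2017) adaptively submits functions $q(y,x)\in[0,1]$. For each one it receives the mean $\bar q$, up to an adversarial error $\max[1/n,\{\bar q(1-\bar q)/n\}^{1/2}]$.

**Theorem 5.3.** *Assume (9), $\sqrt k\le m\le k^2$ and $(km)^{2/3}\le n$. Consider a statistical query algorithm that makes at most $\exp(n^{\delta/3}/2)$ queries. There are a $k$-sparse $\beta_0$, a law within total variation distance $\varepsilon$ of the logistic model with $x\sim N_p(0,I)$, and valid answers under that law, for which*
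$$\mathrm{PMSE}\ge c\,n^{-\delta}\,(km)^{2/3}/n$$
*with probability tending to one.*

## 6 Concluding remarks

A bounded loss, leverage weights, the Sign penalty and coordinate descent together reach the rate (1). In the sense of Section 5.2, no feasible method does substantially better. Mislabelled responses cause no loss with respect to the minimax rate, so the gap is due entirely to contaminated covariates.

The algorithm was designed to prove a polynomial bound. Its step size is far too small for practical use, and we make no numerical claims. As in the theory of Bianco *et al.* (2019), the model has no intercept. The term $m/n$ is shown to be optimal in the worst case over $B$, but not for each fixed $B$. The computational lower bounds do not cover $p\le k^2$.

## A Appendix: Proofs

### A.1 Auxiliary results

Let $L^\circ$ and $S^\circ$ be the unweighted versions of $L_w$ and $S_w$ computed from the clean sample, and let $L=\mathbb EL^\circ$. Given $\beta$, define for $g\in\mathbb R^p$
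$$g_\perp=g-(u^\top g)u,\qquad|g|_\beta^2=\|g_\perp\|_2^2+(u^\top g)^2/r^2 .$$
Then $\|g\|_2/r\le|g|_\beta\le\|g\|_2$. Put $D(\beta,\beta')=\mathbb E\{F(x^\top\beta)-F(x^\top\beta')\}^2$, and note that $\sqrt D$ satisfies the triangle inequality.

**Lemma A.1.** *Write $\nu=\nu(x^\top\beta)$, $h=\beta-\beta'$ and $\tau=\min(1,|h|_\beta)$.*

*(a) $\mathbb E[\nu\,(1+|x^\top\beta|)]\le C/r$, and $\mathbb E[\{\nu\,(x^\top g)^2\}^q]\le q!\,C^q|g|_\beta^{2q}/r$ for all integers $q\ge1$.*

*(b) $\mathbb E[\nu\,\{F(x^\top\beta)-F(x^\top\beta')\}\,x^\top h]\ge c\tau|h|_\beta/r$, and $D(\beta,\beta')\ge c\tau^2/r$.*

*(c) Suppose $|h|_\beta\le H$, and either $\|\beta\|_2\le1$ or $u^\top\beta'\ge r/4$. Then $D(\beta,\beta')\le C_H|h|_\beta^2/r$, where $C_H$ also depends on $H$.*

*(d) If $\beta'=t\beta$ with $t\ge1$, then $|F(x^\top\beta)-F(x^\top\beta')|\le e^{-|x^\top\beta|}$. Moreover, $\mathbb Ee^{-|x^\top\beta|}\le C/r$.*

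*Proof.* Choose orthonormal $v_1,v_2$ such that $\beta=\|\beta\|_2v_1$ and $g$ lies in their span. Put $t=r\,v_1^\top x$ and $z=v_2^\top x$. Then $x^\top g=g_1t+g_2z$, where $g_1^2+g_2^2=|g|_\beta^2$. For (b) and (c), take $g=h$.

If $\|\beta\|_2\le1$, parts (a) and (c) hold because $x$ is sub-Gaussian, $\nu$ is bounded and $F$ is Lipschitz. Otherwise $t=x^\top\beta$, and $(t,z)$ has density at most $(A/r)e^{-z^2/A}$. Part (a) follows by integration, since
$$\nu(t)(x^\top g)^2\le C|g|_\beta^2(1+|t|)^{-2}(1+z^2).$$
In (c), every $\beta''$ on the segment from $\beta$ to $\beta'$ satisfies $|x^\top\beta''|\ge|t|/4-H|z|$. As $F'(s)\le e^{-|s|}$,
$$|F(x^\top\beta)-F(x^\top\beta')|\le|h|_\beta(|t|+|z|)\,e^{-|t|/4+H|z|}.$$
Squaring and integrating gives (c).

For (b), consider the event that $|t|$ and $|z|$ lie in $[1/(4A),1/(2A)]$, with $g_1t\ge0$ and $g_2z\ge0$. By **H1** it has probability at least $c/r$. On it, $|x^\top\beta|\le1$ and $x^\top h\ge|h|_\beta/(4A)$, so $\nu\ge c$ and $F(x^\top\beta)-F(x^\top\beta')\ge c\tau$. Both integrands in (b) are non-negative everywhere, which proves (b).

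Part (d) follows from $1-F(|s|)\le e^{-|s|}$ and the density bound. $\square$

**Lemma A.2.** *For a suitable $K_1$, the following holds with probability at least $1-(np)^{-2}$. We have $\max_i\|x_i^\circ\|_\infty^2\le K_1\ell$ and, for all integers $j\ge1$ and all $\beta,g$ with $\|\beta\|_0,\|g\|_0\le j$ and $rj\ell\le4n$,*
$$r\,\big|g^\top\{\nabla L^\circ(\beta)-\nabla L(\beta)\}\big|\le C\sqrt{rj\ell/n}\;|g|_\beta,\tag{A.1}$$
$$g^\top S^\circ(\beta)g\le C|g|_\beta^2,\tag{A.2}$$
$$|L^\circ(\beta)-L(\beta)|\le C\sqrt{j\ell/n}.\tag{A.3}$$

*Proof.* The first claim is a union bound. Fix $\beta$ and $g$ with $|g|_\beta=1$. The variables $\{y-F(x^\top\beta)\}\nu\,x^\top g$ and $\nu\,(x^\top g)^2$ are bounded in absolute value by $\nu+\nu\,(x^\top g)^2$. By Lemma A.1(a), their $q$-th absolute moments are at most $q!C^q/r$. Bernstein's inequality shows that their averages deviate by at most $C\{\sqrt{t/(nr)}+t/n\}$, with probability at least $1-4e^{-t}$. When $t$ is a constant multiple of $j\ell$, this gives (A.1) and (A.2). Hoeffding's inequality gives (A.3).

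For uniformity, normalize $\|g\|_2=1$, so that $|g|_\beta\ge1/(4n)$. The right-hand sides are then at least $c/n^2$. On the event in the first claim, both sides of each inequality are Lipschitz in $(\beta,g)$ with constant $(np)^C$. It therefore suffices to consider, for each pair of supports, a net whose mesh is a sufficiently negative power of $np$. These nets have at most $e^{Cj\ell}$ points in total. A union bound over them and over $j$ concludes the proof. $\square$

The next lemma shows that clean data pass the test in Step 1. An entrywise union bound would inflate $\gamma_R$ by a factor $\|\beta\|_0^{1/2}$ and would not give (8). We avoid this by conditioning on the failure event, in the spirit of Marton (1986). Note that $\mathcal G$ has at most $(5pn^5)^j\le e^{7j\ell}$ points with $\|\beta\|_0\le j$.

**Lemma A.3.** *There is a constant $K_2$, at least as large as the one in (A.2), such that the following holds on the event of Lemma A.2, except with probability $(np)^{-2}$. For every power of two $R\in[1,n/\ell]$, every $\beta\in\mathcal G$ with $\|\beta\|_2\le2R$ and $\|\beta\|_0\le s_R$, and every positive semidefinite $Z$,*
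$$\mathrm{tr}\{S^\circ(\beta)Z\}\le K_2(\mathrm{tr}Z+\gamma_R\|Z\|_1).$$

*Proof.* Fix $R$ and $\beta$, and let $N=n/r$. Then $N\ge n/(2R)$ and $\ell/\sqrt N\le\sqrt2\,\gamma_R$. Call a matrix *decomposable* if it equals $U+V$ with
$$\|U\|_{\rm op}\le KN,\qquad\max_{j,l}|V_{jl}|\le K\ell\sqrt N,$$
where $K$ is a large constant. It suffices to show that $NS^\circ(\beta)$ is decomposable. If $N\le\ell^2$, we can take $U=0$, because (A.2) bounds the entries of $S^\circ(\beta)$ by $C$.

Let $N>\ell^2$, and put
$$Y_i=\nu(x_i^{\circ\top}\beta)\,x_i^\circ x_i^{\circ\top}\,\mathbf 1\{\|x_i^\circ\|_\infty^2\le K_1\ell\}.$$
On the event of Lemma A.2, $NS^\circ(\beta)=\sum_iY_i$. Let $\mathcal F$ be the event that $\sum_iY_i$ is not decomposable. We claim that $\mathbb P(\mathcal F)\le e^{-30N}$.

Suppose not, and let $\mathbb Q=\mathbb P(\cdot\mid\mathcal F)$. Its Kullback–Leibler divergence from $\mathbb P$ is at most $30N$. Let $Q_i$ be the conditional law of $x_i^\circ$ given $x_1^\circ,\dots,x_{i-1}^\circ$ under $\mathbb Q$, and let $\kappa_i$ be its divergence from the law of $x$. The chain rule gives $\mathbb E_{\mathbb Q}\sum_i\kappa_i\le30N$.

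For every unit vector $g$ and a small constant $c$, Lemma A.1(a) gives $\mathbb E\exp(c\,g^\top Y_ig)\le1+C/r$. The variational inequality $\mathbb E_{Q_i}f\le\kappa_i+\log\mathbb Ee^f$ then shows that $U_i=\mathbb E_{Q_i}Y_i$ satisfies
$$\|U_i\|_{\rm op}\le C(\kappa_i+1/r).$$
By Markov's inequality, $\sum_i\|U_i\|_{\rm op}\le CN$ with $\mathbb Q$-probability at least $3/4$.

Under $\mathbb Q$, each entry of $\sum_i(Y_i-U_i)$ is a martingale with increments bounded by $b_0=C\ell$. Since $(Y_i)_{jl}^2=(Y_i)_{jj}(Y_i)_{ll}$, the $i$-th conditional variance is at most $C\ell\|U_i\|_{\rm op}$. By Freedman's (1975) inequality, the probability that such a martingale exceeds $t$ in absolute value, while its conditional variances sum to at most $v$, is at most $2\exp\{-t^2/(2v+2b_0t)\}$.

Take $v=C\ell N$ and $t=K\ell\sqrt N$. Since $\ell\le\sqrt N$, the bound is at most $2e^{-cK\ell}$, which is below $1/(4p^2)$ for large $K$. Hence $\sum_iY_i$ is decomposable, with $U=\sum_iU_i$, with $\mathbb Q$-probability at least $1/2$. This contradicts $\mathbb Q(\mathcal F)=1$ and proves the claim.

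For each $R$ there are at most $e^{7n/R}$ vectors $\beta$, and each fails with probability at most $e^{-15n/R}$. Since $n/R\ge\ell$, a union bound over $\beta$ and $R$ finishes the proof. $\square$

**Lemma A.4.** *For a suitable $K_3$, the following holds with probability at least $1-(np)^{-2}$. If $\beta,\beta'\in\mathcal G$ and criterion (3) is no larger at $\beta'$ than at $\beta$, then*
$$\mathrm{PMSE}(\beta')\le3\,\mathrm{PMSE}(\beta)+4K_3(\|\beta\|_0+1)\ell/n+4\varepsilon .$$

*Proof.* The variable $\{y-F(x^\top\beta)\}^2-\{y-F(x^\top\beta_0)\}^2$ is bounded by one in absolute value. It has mean $\mathrm{PMSE}(\beta)$ and second moment at most $4\,\mathrm{PMSE}(\beta)$. By Bernstein's inequality and a union bound, its clean average differs from its mean by at most
$$\tfrac12\mathrm{PMSE}(\beta)+K_3(\|\beta\|_0+1)\ell/n,$$
simultaneously over $\mathcal G$. Contamination changes (3) by at most $\varepsilon$. Comparing the criterion at $\beta'$ and $\beta$ gives the result. $\square$

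We let $\mathcal E$ be the event on which the conclusions of Lemmas A.2 to A.4 hold.

### A.2 Proof of Theorem 4.1

The last assertion of the theorem follows from (A.2).

Let $\mathcal A$ be the support of $\beta_0$, let $T=\{l\notin\mathcal A:\beta_l\ne0\}$, and put $j=k+|T|$. By (5), $k\le s_R$. Hence $j\le2s_R$ and $rj\ell\le4n$, so Lemma A.2 applies.

If $B\le R$, set $\beta_*=\beta_0$ and $\iota=0$. Otherwise, set $\beta_*=R\beta_0/B$ and $\iota=1$. Write
$$h=\beta-\beta_*,\qquad\tau=\min(1,|h|_\beta),\qquad\sigma=\lambda\sqrt k+\sqrt{r\varepsilon}\le3\sqrt{c_0}.$$
The constants $c,C$ below do not depend on $c_0$ or $C_0$. We take $c_0$ small and $C_0$ large as needed.

**(i) The gradient error.** We claim that, for $g$ supported on $\mathcal A\cup T$,
$$r\big|g^\top\{\nabla L_w(\beta)-\nabla L(\beta)\}\big|+n^{-2}\|g\|_1\le\kappa|g|_\beta,\qquad\kappa=C\big(C_0^{-1/2}\lambda\sqrt j+\sqrt{r\varepsilon}\big).\tag{A.4}$$

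The gradient $\nabla L_w$ is obtained from $\nabla L^\circ$ by removing clean terms of total weight at most $3m$ and adding at most $m$ weighted outliers. By the Cauchy–Schwarz inequality and (A.2), the removed terms contribute at most $C\sqrt{r\varepsilon}\,|g|_\beta$ to the left side.

For the outliers, split $g=g_\perp+(u^\top g)u$. The vector $g_\perp$ has at most $j$ non-null entries. By Cauchy–Schwarz and (7), it contributes at most $C\sqrt{r\varepsilon(1+\gamma j)}\,|g|_\beta$. For the radial part, the boundedness of $|t|\nu(t)$ gives
$$\nu(x_i^\top\beta)\,|x_i^\top u|\,|u^\top g|\le C|g|_\beta$$
for any $x_i$. This part contributes at most $Cr\varepsilon|g|_\beta\le C\sqrt{r\varepsilon}\,|g|_\beta$.

Finally, $n^{-2}\|g\|_1\le n^{-2}r\sqrt j\,|g|_\beta$ and $r\le2n$. Adding (A.1), and using $r\le2R$ and (5), proves (A.4).

**(ii) The size of the support.** As is usual for the LASSO (Bickel *et al.*, 2009), we count variables through the optimality conditions. Let $g$ equal $\mathrm{sign}(\beta)$ on $T$ and zero elsewhere. Then $g^\top\xi=|T|$ and $g^\top\beta\ge0$. Since $\beta_T=h_T$, we have $\|u_T\|_2\le\min(1,\|h\|_2/r)\le\tau$, so $g^\top u\le\tau\sqrt{|T|}$.

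By Cauchy–Schwarz and Lemma A.1(a),
$$r|g^\top\nabla L(\beta)|\le C|g|_\beta\Big[r\,\mathbb E\,\nu(x^\top\beta)\{F(x^\top\beta)-F(x^\top\beta_0)\}^2\Big]^{1/2}\le C(\tau+\iota)\sqrt{|T|}.$$
Indeed, the bracket is always at most $C$, and it is at most $C|h|_\beta^2$ when $\iota=0$.

Multiply (4) by $g$, and use (A.4) and $\lambda J(\beta)\le1$. This gives $\lambda\sqrt{|T|}\le C(\tau+\iota)+\kappa$. For large $C_0$, the multiple of $\lambda\sqrt j$ in $\kappa$ can be absorbed, and we obtain
$$\lambda\sqrt j\le C(\tau+\iota+\sigma),\qquad\kappa\le CC_0^{-1/2}(\tau+\iota)+C\sigma.\tag{A.5}$$
In particular, $j\le C/\lambda^2\le Cs_R/C_0$. This proves (a), since only stationarity on the support has been used.

**(iii) Excluding the opposite direction.** We claim that
$$u^\top\beta_*<0\quad\Longrightarrow\quad\|\beta_*\|_2\le C\|h_\perp\|_2.\tag{A.6}$$
In this case $\|\beta\|_2>1$, and the angle $\vartheta<\pi/2$ between $\beta$ and $-\beta_0$ satisfies $\sin\vartheta=\|h_\perp\|_2/\|\beta_*\|_2$. We have
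$$L(\beta)-L(0)=\mathbb E\int_0^{x^\top\beta}\{F(t)-F(x^\top\beta_0)\}\nu(t)\,dt .$$
The integral is bounded. When $x^\top\beta$ and $x^\top\beta_0$ have opposite signs, it is at least $\int_0^{x^\top\beta}\{F(t)-1/2\}\nu(t)\,dt$. The latter is bounded and non-negative, and its mean is at least $c$ by **H1**. Also by **H1**, the two signs agree with probability at most $C\sin\vartheta$. Hence
$$L(\beta)-L(0)\ge c-C\sin\vartheta .$$
On the other hand, the last condition in (6), together with (A.3) and the bound on $j$, gives
$$L(\beta)-L(0)\le C\sqrt{j\ell/n}+C\varepsilon\le CC_0^{-1/2}+Cc_0 .$$
Thus $\sin\vartheta\ge c$, which is (A.6).

**(iv) The error bound.** Now let $\beta$ be stationary. We multiply (4) by $h$ and bound each term from below.

First, $\alpha\beta^\top h\ge0$, because $\alpha>0$ forces $\|\beta\|_2\ge R\ge\|\beta_*\|_2$.

Second, $\{\xi-J(\beta)u\}^\top h=\xi^\top h_\perp$. The coordinates in $\mathcal A$ contribute at least $-\sqrt k\,|h|_\beta$. Those in $T$ contribute $\|\beta_T\|_1$ if $\|\beta\|_2\le1$, and $(u^\top\beta_*)\|u_T\|_1$ otherwise. This last quantity is negative only if $u^\top\beta_*<0$. In that case $u^\top h>r$, so $\tau=1$, and (A.6) bounds its absolute value by $CJ(\beta)|h|_\beta$. Therefore
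$$\lambda\{\xi-J(\beta)u\}^\top h\ge-(\lambda\sqrt k+Cc_0\tau)|h|_\beta .$$

Third, Lemma A.1(d) gives $|F(x^\top\beta_*)-F(x^\top\beta_0)|\,|x^\top h|\le\iota(1+|x^\top\beta|)$. Parts (a) and (b) of that lemma then yield
$$r\,h^\top\nabla L(\beta)\ge c\tau|h|_\beta-C\iota .$$

Combining these three bounds with (A.4) and (A.5), we get
$$c\tau|h|_\beta\le C\big\{C_0^{-1/2}(\tau+\iota)+c_0\tau+\sigma\big\}|h|_\beta+C\iota.\tag{A.7}$$

If $\iota=0$, (A.7) gives $\tau\le C\sigma\le1/2$, so $|h|_\beta=\tau$ and $\|h\|_2\le r/2$. Hence $1+B\le3r$, and $u^\top\beta_0\ge r/2$ when $\|\beta\|_2>1$. Lemma A.1(c) gives
$$\mathrm{PMSE}(\beta)\le C\sigma^2/r\le C\{k\lambda^2/(1+B)+\varepsilon\}.$$
By (A.5) and (5), $j\le C\sigma^2/\lambda^2\le C(k+m/\ell)$. This proves (b).

If $\iota=1$, (A.7) gives $|h|_\beta\le H$ for a constant $H$. Since $\mathrm{PMSE}\le1$, we may assume that $R$ exceeds a large constant. From $R=\|\beta_*\|_2\le(1+H)r$ we get $r\ge cR>1$. Since $\|h_\perp\|_2\le H$, (A.6) excludes $u^\top\beta_*<0$. Hence $u^\top\beta_*\ge R-H\ge R/2\ge r/4$. Lemma A.1(c) gives $D(\beta,\beta_*)\le C/R$, and Lemma A.1(d) gives $D(\beta_*,\beta_0)\le C/R$. This proves (c). $\square$

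### A.3 Proof of Theorem 4.2

**(i) Running time.** Consider the non-negative potential
$$\Phi=L_w(\beta)+c_0\log\{1+\mu J(\beta)/c_0\}+(\|\beta\|_2-R)_+^2 .$$
Initially $\Phi\le L_{\mathbf 1}(0)\le1$. Weight updates do not increase $\Phi$, and each one sets a further weight to zero. The middle term is a concave function of $J$, with derivative equal to the current $\lambda$. Each coordinate move therefore lowers $\Phi$ by at least $\eta^2$.

A run thus has at most $n$ weight updates and $n^8$ moves. Each semidefinite program has polynomially bounded data and is solved only to constant accuracy, so the total time is polynomial. Moreover, whenever Step 3 is executed,
$$\|\beta\|_2\le R+1,\qquad L_w(\beta)\le L_{\mathbf 1}(0),\qquad\lambda J(\beta)\le c_0,\qquad e^{-1/c_0}\mu\le\lambda\le\mu.\tag{A.8}$$

**(ii) A good pair $(R,\mu)$.** Let $\omega=\varepsilon k\ell/\sqrt n$ and $\gamma=\gamma_R$. Under mislabelling, take instead $\omega=\gamma=0$. Define
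$$\psi(R)=k\ell/n+\varepsilon+\omega\sqrt R,$$
and let $c_1$ be a small constant. If $\psi(1)>c_1$, the asserted bound is trivial.

Otherwise, let $\bar R$ be the largest power of two with $\bar R\psi(\bar R)\le c_1$. Maximality gives $1/\bar R\le C\psi(\bar R)$. Set
$$R=\min\big(\bar R,\;2^{\lceil\log_2(1+B)\rceil}\big),$$
and let $\mu$ be the smallest power of two with $\mu^2\ge e^{2/c_0}C_0R(\ell/n+\varepsilon\gamma)$. For small $c_1$, this pair belongs to the grid of Section 3.2, and every $\lambda$ allowed by (A.8) satisfies the first two conditions in (5). Also $s_R\ge2$ and $n\ge1/c_1$. We now analyse this run.

**(iii) Stationarity.** Suppose that neither move in coordinate $l$ is available. Since $J=\min(\|\cdot\|_1,\|\cdot\|_1/\|\cdot\|_2)$, we may bound $J$ from above by the branch that is active at $\beta$. The iterates lie in $\eta\mathbb Z^p$, so a move never crosses zero. Observations with positive weight satisfy $\|x_i\|_\infty^2\le K_1\ell$. Taylor's formula therefore gives, for $\varsigma=\pm1$,
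$$-\eta^2\le M_{w,\lambda}(\beta+\varsigma\eta e_l)-M_{w,\lambda}(\beta)\le\frac\eta r(\varsigma G_l+\lambda\zeta)+C\ell\eta^2 .$$
Here $G=r\nabla L_w(\beta)-\lambda J(\beta)u+2(\|\beta\|_2-R)_+\beta$, while $\zeta=\varsigma\,\mathrm{sign}(\beta_l)$ if $\beta_l\ne0$ and $\zeta=1$ otherwise. Using both signs, we find an admissible $\xi_l$ with
$$|G_l+\lambda\xi_l|\le Cr\ell\eta\le Cn^{-3}\le n^{-2}.$$
Thus $\beta$ is stationary on its support whenever a new variable is about to enter, and the output is stationary.

**(iv) Invariants.** Let $\mathcal O$ be the set of outliers. We show by induction that, throughout the run,
$$\|\beta\|_0\le s_R,\qquad\sum_{i\notin\mathcal O}(1-w_i)\le\sum_{i\in\mathcal O}(1-w_i).$$
Both hold initially, by Lemma A.2. The second implies $\sum_i(1-w_i)\le2m$.

At a weight update, $(r/n)\sum_iw_it_i>2K_2$. By Lemma A.3, the clean observations account for at most $K_2$ of this sum. Each weight decreases in proportion to $w_it_i$, so the outliers lose at least as much weight as the clean observations.

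On leaving Step 1, condition (7) holds with $\gamma=\gamma_R$, as is seen by taking $Z$ proportional to $gg^\top$. Under mislabelling it holds with $\gamma=0$. If a new variable is about to enter, Theorem 4.1(a) gives $\|\beta\|_0\le s_R/2$. The new size is at most $s_R/2+1\le s_R$, which completes the induction.

**(v) Conclusion.** Theorem 4.1 applies to the output $\beta$. We have $R\le2(1+B)$ and $k\lambda^2\le CR\psi(R)$. Moreover, $B>R$ can occur only if $R=\bar R$. Parts (b) and (c) of the theorem, together with $\|\beta\|_0\le s_R$, give
$$\mathrm{PMSE}(\beta)+\|\beta\|_0\,\ell/n\le C\psi(R).$$
All outputs lie in $\mathcal G$, so Lemma A.4 yields $\mathrm{PMSE}(\widehat\beta)\le C\psi(R)$. Finally, $\omega R^{3/2}\le1$, and hence
$$\omega\sqrt R\le\min\big\{\omega^{2/3},\;\omega\sqrt{2(1+B)}\big\}.$$
Substituting $\omega=km\ell/n^{3/2}$ gives (8), and $\omega=0$ gives the bound under mislabelling. $\square$

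### A.4 Proofs of the results in Section 5

*Proof of Theorem 5.1.* (a) By the Varshamov–Gilbert bound, there are at least $\exp\{ck\log(p/k)\}$ vectors that are $k$-sparse, have norm $t\le1$ and lie at pairwise distances at least $ct$. Their sample laws have pairwise divergences at most $nt^2/2$. Lemma A.1(b) gives $D\ge ct^2$ for each pair. Fano's method (Tsybakov, 2009, Chapter 2), with $t^2=c\min\{1,k\log(p/k)/n\}$, yields the first term.

For the second term, let $m\ge1$ and compare $be_1$ with $2be_1$, where $b=4/\varepsilon$. Lemma A.1(b) gives $D\ge c\varepsilon$. Couple the two samples so that the covariates agree and each label differs with probability at most $\mathbb Ee^{-b|x_1|}\le\varepsilon/4$. With probability at least $3/4$, at most $m$ labels differ, and mislabelling turns one sample into the other. Any estimator then has error at least $c\varepsilon$, with probability at least $3/8$, under one of the two parameters.

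(b) We may assume $k\le n$. If $B>n$, shrink $\beta_0$ to norm $n$. Then round its entries towards zero to obtain a $k$-sparse point of $\mathcal G$. By Lemma A.1(d) and the Lipschitz property of $F$, its PMSE is at most $C/n$. Lemma A.4 concludes the proof. $\square$

In the remaining proofs, $x=(x_1,z)$ and $\beta_0=(b,\theta)$, with $b\ge1$ and $0<\|\theta\|_2\le1$. For any estimator $\widetilde\beta$, let $\widetilde\theta$ consist of its last $p-1$ coordinates. Splitting $\widetilde\beta-\beta_0$ along $\beta_0$ and orthogonally to it gives $\|\widetilde\theta-\theta\|_2\le2|\widetilde\beta-\beta_0|_{\beta_0}$. By Lemma A.1(b),
$$\mathrm{PMSE}(\widetilde\beta)\ge(c/b)\min\big(1,\|\widetilde\theta-\theta\|_2^2\big).\tag{A.9}$$
We write $\bar y=2y-1$, and $\varphi$ for standard normal densities.

*Proof of Theorem 5.2.* Put
$$N=\lceil4n/b\rceil,\qquad a=\big\lceil n^{-\delta/4}\sqrt{n/b}\,\big\rceil,\qquad d=\frac m{2a}.$$
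The assumptions give $n/b\ge k+m\ge n^\delta$ and $m\ge\sqrt{n/b}$. Hence
$$n^{\delta/4}\le a=o(\sqrt N),\qquad n^{\delta/4}/4\le d\le N.$$
We construct a test for an $a\times(k-1)$ clique in an $N\times(p-1)$ matrix. Suppose first that a clique is present, with rows $U$ and columns $T$.

Parts (i) and (ii) follow the scheme of Brennan and Bresler (2020) for sparse means. Since our outliers are arbitrary, a sparse random matrix can replace their combinatorial designs.

**(i) Gaussian entries.** We proceed as in Ma and Wu (2015). Replace each one by a $N(1/\ell,1)$ variable. Replace each zero by a variable with density proportional to $\{2\varphi(t)-\varphi(t-1/\ell)\}_+$, generated by rejection sampling. A Bernoulli$(1/2)$ entry is thereby mapped to within total variation distance $e^{-c\ell^2}$ of $N(0,1)$. Up to total variation $o(1)$, we obtain
$$X=\ell^{-1}\mathbf 1_U\mathbf 1_T^\top+G,$$
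where $G$ is a standard Gaussian matrix.

**(ii) A contaminated location sample.** Draw an $N\times N$ matrix $E$ with independent Bernoulli$(d/N)$ entries, and set
$$\Xi=\frac{(d/N)\mathbf 1\mathbf 1^\top-E}{\ell\sqrt d}.$$
The matrix Bernstein inequality (Tropp, 2012) gives $\mathbb P(\|E-\mathbb EE\|_{\rm op}\ge t)\le2N\exp\{-t^2/(2d+2t/3)\}$. Thus $\|\Xi\|_{\rm op}\le1$ with probability tending to one. With an independent standard Gaussian matrix $G'$, form
$$W=\Xi X+(I-\Xi\Xi^\top)^{1/2}G'=\mathbf 1\theta^\top-\frac{(E\mathbf 1_U)\mathbf 1_T^\top}{\ell^2\sqrt d}+G'',\qquad\theta=\frac{a\sqrt d}{\ell^2N}\mathbf 1_T .$$
Given $(E,U,T)$, the matrix $G''$ is standard Gaussian. The sum of the entries of $E\mathbf 1_U$ is binomial with mean $m/2\to\infty$. With probability tending to one, the rows of $W$ are therefore independent $N(\theta,I)$ vectors of which at most $m$ have been altered. The norm of $\theta$ is known, and
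$$\|\theta\|_2^2=\frac{am(k-1)}{2\ell^4N^2}\asymp n^{-\delta/4}\ell^{-4}\,b\Delta=o(1).\tag{A.10}$$

**(iii) Embedding near a decision boundary.** Define the density of $(\bar y,x_1,z)$ to be proportional to
$$\begin{cases}\varphi(x_1)\,\varphi(z),&\bar y=\mathrm{sign}(x_1),\\[2pt] e^{\|\theta\|_2^2/2-b|x_1|}\,\varphi(x_1)\,\varphi(z-\bar y\theta),&\bar y\ne\mathrm{sign}(x_1).\end{cases}$$
The second expression equals $\varphi(x_1)\varphi(z)\exp\{\bar y(bx_1+\theta^\top z)\}$. Hence the logistic model holds exactly, with the $k$-sparse vector $\beta_0=(b,\theta)$.

The density of $x$ lies between $\varphi(x)/(1+\sqrt e)$ and $\varphi(x)+\sqrt e\sum_\pm\varphi\{x\pm(0,\theta)\}$. Taking two-dimensional marginals shows that **H1** holds with $A=20$. The second case in the definition has probability less than $2/b$.

The law of $(\bar y,x_1)$ depends on $\theta$ only through its norm, so we can draw $n$ independent copies of it. With probability tending to one, at most $N$ of them fall in the second case. To the $j$-th of these, attach $z=\bar y\,W_j$, where $W_j$ is the $j$-th row of $W$. To all the others, attach fresh standard Gaussian vectors. Up to total variation $o(1)$, the result is a sample from the model with at most $m$ outliers.

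**(iv) The test.** Apply the assumed estimator to this sample. By (A.9) and (A.10), $\|\widetilde\theta-\theta\|_2=o(\|\theta\|_2)$ with probability tending to one. The set $\widetilde T$ of the $k-1$ largest coordinates of $\widetilde\theta$ then contains a fraction $1-o(1)$ of $T$.

Declare a clique if at least $a$ rows of the original matrix have at least $90\%$ ones in the columns $\widetilde T$. Under the alternative, the rows in $U$ do. Under the null, the probability that any such submatrix exists is at most $N^ap^ke^{-cak}$, which tends to zero. Both error probabilities therefore vanish, although $a=o(\sqrt N)$ and $k=o(\sqrt p)$. $\square$

*Proof of Theorem 5.3.* We use the hidden direction method of Diakonikolas *et al.* (2017). Let $b=n^{1+\delta}(km)^{-2/3}$ and $\theta=\mathbf 1_T/\sqrt{k-1}$, where $T$ is a uniformly chosen set of $k-1$ among the last $p-1$ coordinates.

Put $\zeta=\theta^\top z$ and $\xi=(\bar y,x_1)$. The law of $\xi$ does not depend on $T$. Given $\xi$, the density of $\zeta$ with respect to $N(0,1)$ is
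$$f_\xi(\zeta)=\frac{F\{\bar y(bx_1+\zeta)\}}{\int F\{\bar y(bx_1+t)\}\varphi(t)\,dt}.$$
The denominator is at least $ce^{-b|x_1|}$, and $\int F'(bx_1+t)^2\varphi(t)\,dt\le Ce^{-2b|x_1|}$. Let $\mu_\xi=\mathbb E(\zeta\mid\xi)$. The Gaussian Poincaré inequality and Stein's identity give, respectively,
$$\mathbb E\mu_\xi^2\le\mathbb E\,\mathrm{Var}_\varphi(f_\xi)\le C/b,\qquad\mathbb E|\mu_\xi|=2\,\mathbb EF'(bx_1+\zeta)\le1/b .$$

Let $M=\max\{1,(b\varepsilon)^{-1}\}$. Given $\xi$, with probability $\alpha_\xi=|\mu_\xi|/(M+|\mu_\xi|)$, replace $\zeta$ by a $N(-M\,\mathrm{sign}\,\mu_\xi,1)$ variable. Call the resulting law $P_T$. The total replacement probability is at most $1/(bM)\le\varepsilon$, and the conditional mean of $\zeta$ is now zero.

Let $P_0$ be the law under which $\xi$ has the same marginal and $z\sim N(0,I)$ is independent of $\xi$. In terms of the orthonormal Hermite polynomials $H_j$,
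$$\frac{dP_T}{dP_0}-1=\sum_{j\ge2}\left\{(1-\alpha_\xi)f_{\xi,j}+\alpha_\xi\frac{(-M\,\mathrm{sign}\,\mu_\xi)^j}{\sqrt{j!}}\right\}H_j(\theta^\top z),$$
where the $f_{\xi,j}$ are the Hermite coefficients of $f_\xi$.

Let $\chi(T,T')$ be the inner product of two such functions in $L^2(P_0)$. Put $O=|T\cap T'|$ and $t=O/(k-1)$. Since $\mathbb EH_j(\theta^\top z)H_l(\theta'^\top z)=t^j\mathbf 1_{\{j=l\}}$ and $\mathbb E\alpha_\xi^2\le C/(bM^2)$,
$$0\le\chi(T,T')\le CM^2t^2e^{M^2t}/b .$$
The assumptions $\sqrt k\le m\le k^2$ and $k\ge n^\delta$ give $M^2/k\le n^{-\delta}$ and $nM^2/(bk^2)\le n^{-\delta}$. Hence
$$n\chi(T,T')\le Cn^{-\delta}O^2\exp(2n^{-\delta}O).$$

Let $j_0=n^{\delta/3}$. When $O\le j_0$, this bound is $o(1)$. For independent $T$ and $T'$, we have $\mathbb P(O\ge j)\le\{k^2/(p-1)\}^j$. Since $k^2/p\to0$, it follows that $\mathbb E[n\chi\,\mathbf 1_{\{O>j_0\}}]\le e^{-2j_0}$ for large $n$.

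Fix a query with mean $q_0$ under $P_0$ and $q_T$ under $P_T$. Let $\mathcal T$ be the collection of sets for which $q_0$ is not a valid answer. For $T\in\mathcal T$,
$$q_0(1-q_0)\le q_T(1-q_T)+|q_T-q_0|<2n(q_T-q_0)^2 .$$
By Cauchy–Schwarz, the squared average of $|q_T-q_0|$ over $\mathcal T$ is at most $q_0(1-q_0)$ times the average of $\chi$ over $\mathcal T^2$. If $\mathcal T$ is not empty, the average of $n\chi$ over $\mathcal T^2$ is thus at least $1/2$. That average is also at most $o(1)+e^{-2j_0}/\mathbb P(\mathcal T)^2$. Therefore $\mathbb P(\mathcal T)\le2e^{-j_0}$.

Fix the internal randomness of the algorithm and answer every query by its mean under $P_0$. With at most $e^{j_0/2}$ queries, these answers are valid for all but a fraction $o(1)$ of the sets $T$, and the output does not depend on $T$. A fixed vector lies within distance $1/4$ of $\theta$ for only a fraction $o(1)$ of the sets, because any two such sets must intersect. Averaging over the internal randomness and applying (A.9) gives $\mathrm{PMSE}\ge c/b$, with probability tending to one, for some $T$. $\square$

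## References

Awasthi, P., Balcan, M.-F. & Long, P. (2017). The power of localization for efficiently learning linear separators with noise. *Journal of the ACM*, **63**.

Balakrishnan, S., Du, S., Li, J. & Singh, A. (2017). Computationally efficient robust sparse estimation in high dimensions. *Conference on Learning Theory*.

Bianco, A., Boente, G. & Chebi, G. (2019). Penalized robust estimators in logistic regression with applications to sparse models. arXiv:1911.00554.

Bianco, A., Boente, G. & Chebi, G. (2022). Asymptotic behaviour of penalized robust estimators in logistic regression when dimension increases. Preprint.

Bianco, A. & Yohai, V. (1996). Robust estimation in the logistic regression model. *Lecture Notes in Statistics*, **109**, 17–34.

Bickel, P., Ritov, Y. & Tsybakov, A. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics*, **37**, 1705–1732.

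Boufounos, P. & Baraniuk, R. (2008). 1-bit compressive sensing. *Conference on Information Sciences and Systems*.

Brennan, M. & Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. *Conference on Learning Theory*.

Chi, E. & Scott, D. (2014). Robust parametric classification and variable selection by a minimum distance criterion. *Journal of Computational and Graphical Statistics*, **23**, 111–128.

Croux, C. & Haesbroeck, G. (2003). Implementing the Bianco and Yohai estimator for logistic regression. *Computational Statistics & Data Analysis*, **44**, 273–295.

d'Aspremont, A., El Ghaoui, L., Jordan, M. & Lanckriet, G. (2007). A direct formulation for sparse PCA using semidefinite programming. *SIAM Review*, **49**, 434–448.

Diakonikolas, I., Kamath, G., Kane, D., Li, J., Moitra, A. & Stewart, A. (2019). Robust estimators in high dimensions without the computational intractability. *SIAM Journal on Computing*, **48**, 742–864.

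Diakonikolas, I., Kane, D. & Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *Foundations of Computer Science*.

Diakonikolas, I., Kontonis, V., Tzamos, C. & Zarifis, N. (2020). Non-convex SGD learns halfspaces with adversarial label noise. *Advances in Neural Information Processing Systems*.

Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S. & Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM*, **64**.

Freedman, D. (1975). On tail probabilities for martingales. *Annals of Probability*, **3**, 100–118.

Kurnaz, F., Hoffmann, I. & Filzmoser, P. (2018). Robust and sparse estimation methods for high-dimensional linear and logistic regression. *Chemometrics and Intelligent Laboratory Systems*, **172**, 211–222.

Ma, Z. & Wu, Y. (2015). Computational barriers in minimax submatrix detection. *Annals of Statistics*, **43**, 1089–1116.

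Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, **32**, 445–446.

Matsumoto, N. & Mazumdar, A. (2024). Robust 1-bit compressed sensing with iterative hard thresholding. *Symposium on Discrete Algorithms*.

Matsumoto, N. & Mazumdar, A. (2025). Learning sparse generalized linear models with binary outcomes via iterative hard thresholding. arXiv:2502.18393.

Mei, S., Bai, Y. & Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. *Annals of Statistics*, **46**, 2747–2774.

Rahimi, Y., Wang, C., Dong, H. & Lou, Y. (2019). A scale-invariant approach for sparse signal recovery. *SIAM Journal on Scientific Computing*, **41**.

Shen, J. & Zhang, C. (2021). Attribute-efficient learning of halfspaces with malicious noise: near-optimal label complexity and noise tolerance. *Algorithmic Learning Theory*.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, **12**, 389–434.

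Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.

Valdora, M. & Agostinelli, C. (2023). Robust penalized estimators for high-dimensional generalized linear models. arXiv:2312.04661.
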